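# THE NUMBER OF UNSUCCESSFUL TRIALS NEEDED TO MINIMIZE A SMOOTH CONVEX FUNCTION OF $d\ge2$ VARIABLES

Claude

*Autonomous unpublished manuscript*

**1.** This note concerns methods that are almost relaxational: only a limited number of their trial points may be worse than the best point found before. The gradient method with step $1/L$ never produces such a point. Nesterov's method [1] and the center-of-gravity method [2] do. Discarding bad points, as in [3], makes the reported values decrease but does not avoid the trials. We estimate how many such trials are needed, as a function of the dimension and the condition number.

Let $\mathcal F$ be the class of functions $f$ on $R^d$ such that $f'$ is $L$-Lipschitz, $f(x)-0.5\mu\|x\|^2$ is convex ($\mu\ge0$), and some minimizer $x^*$ lies within distance $R$ of a given point $y_0$. Put $f^*=f(x^*)$. A method obtains $f$ and $f'$ at $y_0$, makes at most $N$ further calls at points $y_1,y_2,\dots$ of its choice, and returns a point $\hat x$. Call number $k$ is *unsuccessful* if
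$$f(y_k)>\min_{i<k}f(y_i).$$

Consider randomized methods whose expected number of unsuccessful calls is at most $s$ for every $f\in\mathcal F$. Let $\varepsilon(N,s)$ be the best bound on the expectation of $f(\hat x)-f^*$ that they can guarantee. Put
$$P=\frac{LR^2}{N\min\{s+1,d\}},\qquad \Theta=\frac{\mu N}{L}+\sqrt{\frac{\mu Ns}{L}}+\frac sd .$$
We prove that, for $d\ge2$, $N\ge1$, $0\le s\le N$ and $0\le\mu\le cL$,
$$cPe^{-C\Theta}\le\varepsilon(N,s)\le CPe^{-c\Theta}.\tag{1}$$
Throughout, $c$ and $C$ denote positive absolute constants. The three terms of $\Theta$ correspond to gradient steps, extrapolation and cutting planes.

For $s=N$ there is no restriction, and the question is the classical one of [1] and [4]. The closest earlier work I know is [5], which treats that case in all dimensions. Such bounds count all calls alike. The classical quadratic examples cannot give (1), because on a quadratic the conjugate gradient method can be run without unsuccessful calls: take a short probing step along each direction, then the exact step.

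For $\mu=0$ and $d>s$, estimate (1) reduces to $LR^2/(N(s+1))$. Our main subject is the dependence on $d$ and $\mu$. It requires a function that causes unsuccessful calls at every scale while reusing the same coordinates.

The constants in the two exponents of (1) differ, and only calls are counted, not arithmetic operations. If one counts only increases between consecutive calls, we obtain matching estimates for each fixed $d\ge2$ but do not determine their dependence on $d$.

**2.** We begin with the upper estimate. The following procedure starts from the best point $x$ found so far. Its parameters are $\varepsilon>0$, $n\ge1$ and a ball $\|u-a\|\le D$ containing $x^*$. We write $[t]_+=\max\{t,0\}$.

0) Put
$$r=\sqrt{n\varepsilon/L},\qquad T=\left\lceil 4d\ln\left(1+\frac{16D^2}{dr^2}\right)\right\rceil\le1+\frac{64LD^2}{n\varepsilon}.\tag{2}$$
Let $\omega$ be the normal density with mean $a$ and covariance $(r^2/16+D^2/d)I$.

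1) *Iteration.* a) Let $v$ be the barycenter of $\omega$. Make a call at
$$y=\frac{n\,(x-L^{-1}f'(x))+v}{n+1}\tag{3}$$
and put $g=f'(y)$. If $g=0$, stop with $x=y$.

b) If $f(y)>f(x)-\varepsilon/(2n+2)$, make a *cut*: multiply $\omega(u)$ by
$$\exp\left(-\left[1+\frac{\langle g,u-v\rangle}{r\|g\|}\right]_+\right).\tag{4}$$

c) If $f(y)\le f(x)$, replace $x$ by $y$. Stop if $T$ cuts have been made.

The point (3) has the form used in accelerated methods [1], [6]. The division into decreasing steps and cuts comes from bundle methods [7]. The comparison with a normal distribution below is a device from online learning [8].

LEMMA 1. *Let $f\in\mathcal F$, and suppose that initially $f(x)-f^*\le\Gamma$. Then procedure (2)–(4) makes at most $4n\Gamma/\varepsilon+T$ calls, at most $T$ of them unsuccessful, and ends with $f(x)-f^*\le\varepsilon$.*

PROOF. An iteration that neither stops in a) nor makes a cut lowers $f(x)$ by at least $\varepsilon/(4n)$. This gives both counts. Suppose that $f(x)-f^*>\varepsilon$ throughout, so that $T$ cuts are made.

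By [9, Theorem 2.1.5],
$$\langle g,y-x\rangle\ge f(y)-f(x)+\|g-f'(x)\|^2/(2L).$$
Moreover, $v-y=n(y-x+L^{-1}f'(x))$ and $\langle g,y-x^*\rangle\ge f(y)-f^*$. At each cut we therefore have
$$\langle g,v-x^*\rangle\ge f(x)-f^*+(n+1)(f(y)-f(x))+\frac n{2L}\|g\|^2\ge\frac\varepsilon2+\frac n{2L}\|g\|^2\ge r\|g\|.\tag{5}$$

The function $\omega$ remains log-concave. A closed half-space containing the barycenter of a log-concave density carries at least $1/e$ of its mass [10]. Hence a cut multiplies $\int\omega$ by at most $1-e^{-1}(1-e^{-1})<e^{-1/4}$. At the end, $\ln\int\omega\le-T/4$.

Now let $u$ be normal with mean $x^*$ and covariance $r^2I/16$. Its relative entropy with respect to the initial density is at most
$$\frac d2\ln\left(1+\frac{16D^2}{dr^2}\right)\le\frac T8 .$$
By (5), the expectation of the positive part in (4) is at most $1/(4\sqrt{2\pi})<1/10$. Jensen's inequality gives $\ln\int\omega\ge-T/8-T/10>-T/4$, a contradiction. ∎

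THEOREM 1. *Let $N\ge1$, $0\le s\le N$ and $0\le\mu\le L$. There is a deterministic method, using $L$, $R$ and $\mu$, that for every $f\in\mathcal F$ makes at most $N$ calls, at most $s$ of them unsuccessful, and has error at most $CPe^{-c\Theta}$.*

PROOF. Put $\kappa=L/\mu\in[1,\infty]$. Of strong convexity we use only the inequality $f(x)-f^*\ge0.5\mu\|x-x^*\|^2$.

Gradient steps $x\mapsto x-L^{-1}f'(x)$ do not increase $f$, and $k$ of them leave an error at most $L\|x-x^*\|^2/(2k)$. If $\mu>0$, every $\lceil2\kappa\rceil$ steps therefore halve the error. Applying these two estimates to the two halves of a run of $N$ steps gives the error $CLR^2N^{-1}e^{-cN/\kappa}$. This proves the theorem when $s$ is bounded by an absolute constant.

For the remaining cases it suffices to treat real $1\le s\le N$ while allowing $CN$ calls, $Cs$ of them unsuccessful. Indeed, $N$ and $s$ can afterwards be divided by $C$.

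First take $\lceil N\rceil$ gradient steps. Let $I\ge0$ be the least integer with $4^I\ge s$. For $i=I-1,\dots,0$, apply Lemma 1 with
$$a=y_0,\quad D=R,\quad n=2^{-i}N,\quad \varepsilon=4^iLR^2/(Ns),\quad\Gamma=4\varepsilon .$$
Here $n\ge1$ and $T\le65\cdot2^{-i}s$. These stages use at most $32N+130s$ calls, at most $130s$ of them unsuccessful. They leave an error at most $\Gamma_0=LR^2/(Ns)\le2P$. The continuation depends on which term of $\Theta$ is largest.

a) *The term $N/\kappa$.* Take $\lceil N\rceil$ more gradient steps.

b) *The term $\sqrt{Ns/\kappa}$.* In this case $n=\sqrt{\kappa N/s}$ lies in $[1,\kappa]$. Given an error bound $\Gamma$, apply Lemma 1 with $a=x$, $D^2=2\Gamma/\mu$ and $\varepsilon=\Gamma/2$. This halves the bound in $8n+T$ calls, where $T\le257\kappa/n$. Within our budgets it can be done $\lfloor\sqrt{Ns/\kappa}\rfloor$ times.

c) *The term $s/d$.* We may assume $s\ge d$. Put $M=e^{s/d}$. If $M\le N$, apply Lemma 1 with $a=y_0$, $D=R$, $n=N/M$ and $\varepsilon=\Gamma_0/M$. It uses at most $4N+T$ calls, and
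$$T=\lceil4d\ln(1+16M^2s/d)\rceil\le25s.$$
If $M>N$, use the center-of-gravity method on the ball $\|x-y_0\|\le R$. Its error after $k$ calls is at most $(1-1/e)^{k/d}$ times the oscillation of $f$ on the ball [11, Theorem 2.1]. For $k=\lceil7s\rceil$ this is at most $2LR^2M^{-3}\le2P/M$. ∎

**3.** We turn to the lower estimate.

THEOREM 2. *Let $d\ge2$, $N\ge1$, $0\le s\le N$ and $0\le\mu\le cL$. The following hold for every randomized method making at most $N$ calls.*

1) *If its expected number of unsuccessful calls is at most $s$ for every $f\in\mathcal F$, then for some $f\in\mathcal F$ its expected error is at least $cPe^{-C\Theta}$.*

2) *If the expected number of indices $k$ with $f(y_k)>f(y_{k-1})$ is at most $s$ for every $f\in\mathcal F$, then for some $f\in\mathcal F$ its expected error is at least $cLR^2N^{-1}e^{-C(\mu N/L+s)}$.*

We construct a random function with many nested levels. Nested constructions go back to [4]; see also [12] and [5], the latter of which uses guard terms too. Smoothing a maximum by infimal convolution follows [13]. What is needed in addition is an obstacle that can seldom be discovered without an unsuccessful call.

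Fix integers $n,B\ge1$ and $1\le J\le d/2$, and take $y_0=0$. Write $x=(x^0,x^1,\dots,x^J)$, where $x^0\in R^{d-2J}$ and $x^j\in R^2$ for $j\ge1$. Put $|x|=\max_{0\le j\le J}\|x^j\|$ and
$$\gamma=10^{-6},\quad A=\frac{200}\gamma,\quad\rho=\frac\gamma{200A},\quad m=\frac\gamma{400},\quad\tau=\frac\gamma8,\quad\delta=\frac\tau n,\quad L_0=\frac{14A^2}\delta .$$
Let $q(x)=m\|x\|^2/(2J)$, so that $q(x)\le m|x|^2$. Let $\theta=\arcsin\sqrt{3\gamma}$.

For $j=1,\dots,J$, choose independently and uniformly an angle $\alpha_j$, a sign $\sigma_j$ and a number $W_j\in[1-5\gamma,1-4\gamma]$. Let $z_j$ and $w_j$ be the unit vectors with polar angles $\alpha_j+\sigma_j\theta$ and $\alpha_j-\sigma_j\theta$. The vector $u_j=(z_j+w_j)/2$ does not depend on $\sigma_j$, and
$$\langle u_j,z_j\rangle=1-3\gamma,\qquad\langle w_j,z_j\rangle=1-6\gamma .$$
Define
$$H(x)=q(x)-\frac\gamma4+\max\Big\{2A(|x|-1),\ \max_{j\ge1}\big(1-3\gamma-\langle u_j,x^j\rangle\big),\ \max_{j\ge1}A\big(\langle w_j,x^j\rangle-W_j\big)\Big\}.\tag{6}$$
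We call the three kinds of terms, each taken with the summand $q-\gamma/4$, the *guard*, the *ramps* and the *walls*. A ramp draws $x^j$ towards a short arc of the unit circle. The wall cuts off the middle and one end of that arc at a random depth.

The maximum in (6) is $2A$-Lipschitz for $|\cdot|$. It is at most $1$ at the origin and vanishes at $Z=(0,z_1,\dots,z_J)$.

Take independent copies $(H_b,Z_b)$, $0\le b<B$, and put
$$a_0=0,\qquad a_{b+1}=a_b+\rho^bZ_b,\qquad h_b(x)=\max_{i\le b}\ \rho^{2i}H_i\big((x-a_i)/\rho^i\big).$$
The $i$th function in this maximum is *level $i$*.

For a convex function $h$, put
$$\tilde h(y)=\min_x\{h(x)+0.5L_0\|x-y\|^2\},$$
and call the minimizing point $p$ the *proximal point* of $y$. We use the following standard facts. The function $\tilde h$ is convex and has the same minimum and minimizers as $h$. Its gradient $L_0(y-p)$ belongs to $\partial h(p)$ and is $L_0$-Lipschitz. If $h$ is $\lambda$-strongly convex with $\lambda\le L_0$, then $\tilde h$ is $\lambda/2$-strongly convex. Since local minima of convex functions are global and $p$ is continuous in $y$, we also have:

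($*$) Let $h=\max\{\varphi,\psi\}$ with $\varphi,\psi$ convex. If $\psi<\varphi$ at the proximal point of $y$ for either $h$ or $\varphi$, then these two proximal points coincide and $\tilde h=\tilde\varphi$ near $y$.

Put $f_b=\tilde h_b$ and $f=f_{B-1}$. By the *units of level $b$* we mean substituting $a_b+\rho^bx$ for $x$ and dividing values by $\rho^{2b}$. This change commutes with $h\mapsto\tilde h$.

LEMMA 2. *In the units of level $b$:*

1) *all earlier levels are smaller than the guard of level $b$ on the set $|x|\le3$;*

2) *all later levels are everywhere smaller than $\max\{\tau,H_b\}$.*

PROOF. Let $i<b$ and $|x|\le3$. Since $\rho^l+3\rho^{l+1}\le3\rho^l$, in the units of level $i$ this point is within $|\cdot|$-distance $3\rho$ of $Z_i$. There
$$H_i\le4m-\gamma/4+6A\rho<-\tau.\tag{7}$$
In the units of level $b$ the value is less than $-\tau/\rho^2<-3A$, while the guard exceeds $-3A$.

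A later level has its center at a point $\zeta$ with $|\zeta|\le2$ and $\zeta^0=0$. Its value at $x$ is at most
$$q(x-\zeta)+\rho^2+2A\rho(|x|+2)\le q(x)+\gamma(|x|+2)/50,$$
because $q(x-\zeta)\le q(x)+2m|x|+2m$. This is less than $\tau$ when $|x|\le2$, and less than the guard when $|x|\ge2$. ∎

Estimate (7) applies at the point $a_B$ for every level, so $f^*<0$. The guard of level 0 then gives $|x^*|\le2$, whence $\|x^*\|\le3\sqrt J$. Also, $f$ is $m/(2J)$-strongly convex.

Work in the units of level $b$, and let $h$ be $h_b$ with any of the ramps and walls of level $b$ removed. By Lemma 2, $h$ is $3A$-Lipschitz in the Euclidean norm on the set $|x|\le3$. Consequently, whenever the proximal point satisfies $|p|\le2$,
$$\|y-p\|\le3A/L_0\le\gamma,\qquad \tilde h(y)-h(p)=0.5L_0\|y-p\|^2<\delta.\tag{8}$$

Take $h=h_b$. If $h_b(p)\ge\tau$, then $f=f_b$ near $y$, by Lemma 2 and ($*$). If $h_b(p)<\tau$, the guard gives $|p|\le2$, and Lemma 2 and (8) give $f_b(y)\le f(y)<2\tau$. Thus
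$$f=f_b\ \text{ near }y,\qquad\text{or}\qquad f_b(y)\le f(y)<2\tau.\tag{9}$$

Now run the method on $f$. If it stops early, let it repeat its best point, and regard $\hat x$ as one more call $y_{N+1}$. Put $k_0=0$. Let $k_{b+1}$ be the first $k$ with $f(y_k)<2\tau\rho^{2b}$ in the original units, or $\infty$ if there is none. None of the calls $k_b$ is unsuccessful.

By (9), the method's random seed and levels $0,\dots,b$ determine the index $k_{b+1}$, the points up to and including that call, and all answers before it. Call level $b$ *cheap* if $k_{b+1}<k_b+n<\infty$ and at most $J/4$ of the calls $k_b\le k<k_{b+1}$ are unsuccessful.

LEMMA 3. *Given the seed and all earlier levels, level $b$ is cheap with probability at most $5/6$.*

PROOF. Assume $k_b<\infty$ and use the units of level $b$. Fix $j$, and condition also on the triples $(\alpha_i,\sigma_i,W_i)$ of this level with $i\ne j$. Let $\beta$ be the $j$th wall. Let $h^-$ be $h_b$ without that wall, and put $f^-=\widetilde{h^-}$.

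Consider an auxiliary run in which, from call $k_b$ on, the answers come from $f^-$. Stop it after $n$ calls, after call $N+1$, or at the first value below $2\tau$, whichever comes first. This run does not depend on $\sigma_j$ or $W_j$. For its $k$th call, let $y$ be the point, $p$ its proximal point for $h^-$, and $r_k$ the least preceding value, with $r_0=\infty$.

Say that the call *touches* the wall if $\beta(p)\ge h^-(p)$. By ($*$) and (9), the auxiliary and actual runs have the same points up to and including the first touch.

At a touch, comparison of the wall with the guard gives $|p|\le1+5\gamma$. Comparison with the $j$th ramp then gives $A(\langle w_j,p^j\rangle-W_j)\ge-8\gamma$. Using (8), we obtain
$$-9\gamma\le\beta(p)\le10\gamma A,\qquad\beta(p)\ge f^-(y)-\delta,\tag{10}$$
$$\|y^j\|\le1+6\gamma,\qquad\langle w_j,y^j\rangle\ge1-7\gamma.\tag{11}$$
Since $\beta$ is convex and $\|\beta'(p)\|\le3A$, inequality (8) also gives
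$$\tilde\beta(y)\ge\beta(p)-9A^2/L_0-4.5A^2/L_0\ge\beta(p)-\delta.\tag{12}$$

Call a touch *clean* if $\beta(p)>\max\{r_k,f^-(y)\}+\delta$. If the first touch is clean, then $f(y)\ge\tilde\beta(y)>r_k$, so the actual call is unsuccessful. It therefore precedes $k_{b+1}$.

Two different walls cannot have clean first touches at the same call. Indeed, each is present in the auxiliary function of the other. By (12), each of the two auxiliary values would be strictly larger than the other.

We estimate the probabilities of the two ways in which the method may escape such a call.

a) *The auxiliary run reaches a value below $2\tau$ without a touch.* At its last call $h^-(p)<2\tau$, so the ramp gives $\langle u_j,p^j\rangle>1-3.5\gamma$. The vector $u_j$ is the mean of the two possible vectors $w_j$. Hence, for at least one value of $\sigma_j$,
$$\beta(p)\ge\gamma A/2-\gamma/4>2\tau,$$
and there is a touch. The probability of a) is thus at most $1/2$.

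b) *Some touch is not clean.* By (10), $\beta(p)$ then lies in
$$I_k=\big[f^-(y)-\delta,\ \max\{r_k,f^-(y)\}+\delta\big]\cap[-9\gamma,10\gamma A].$$
Apart from two pieces of length at most $\delta$, this interval is contained in $(r_{k+1},r_k]$. The latter intervals are disjoint, and $2n\delta=2\tau$. So the lengths of the $I_k$ sum to at most $11\gamma A$, and those with $r_k<4$ sum to at most $5$.

Given $\alpha_j$ and $\sigma_j$, the number $\beta(p)$ is uniform on an interval of length $\gamma A=200$. The calls that follow the first auxiliary value below 4 therefore contribute probability at most $5/200$.

For the remaining calls we use the fact that the ramp has not yet been seen. If the $j$th ramp attains the maximum $h^-(p)$, comparison with the guard gives $|p|\le2$, and (8) gives $f^-(y)<4$. Otherwise, by ($*$), removing this ramp changes neither $p$ nor the answer. Removing a term cannot increase a value. It follows that the points of the run, up to and including the first call with value below 4, do not depend on $(\alpha_j,\sigma_j,W_j)$. Neither do the index of that call, nor the proximal points and intervals $I_k$ before it. If there is no such call, this applies to the whole run.

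For a fixed $y$, condition (11) requires the cosine of the angle between $w_j$ and $y^j$ to be at least $1-13\gamma$. Since $w_j$ is uniform on the circle, this has probability at most $3\sqrt\gamma$. The first call with value below 4 thus contributes at most $3\sqrt\gamma$. The calls before it together contribute at most $3\sqrt\gamma\cdot11$, by the independence of $w_j$ and $W_j$. The probability of b) is at most
$$36\sqrt\gamma+5/200<1/8 .$$

If the level is cheap, then for every $j$ either a) or b) occurs, or the first touch is clean. Hence a) or b) occurs for at least $3J/4$ indices. The expected number of such indices is at most $5J/8$, and Markov's inequality gives the bound $5/6$. ∎

PROOF OF THEOREM 2. Take
$$B=\lceil100+12(N+1)/n+192(s+1)/J\rceil .$$
Whether level $b$ is cheap is determined by the seed and levels $0,\dots,b$. By Lemma 3 and the Azuma–Hoeffding inequality, with probability at least $1-e^{-B/72}\ge3/4$ more than $B/12$ levels are not cheap.

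Suppose that this happens and that $k_B<\infty$. At most $(N+1)/n$ levels have $k_{b+1}-k_b\ge n$. Every other level that is not cheap contains more than $J/4$ unsuccessful calls. The total number of such calls is then at least $4(s+1)$, which under the hypothesis of assertion 1) has probability at most $1/4$. Thus $k_B=\infty$ with probability at least $1/2$, and the expected error is at least $\tau\rho^{2B}$.

Put $\kappa_0=28A^2/(\tau m)$ and $K=L/(\kappa_0\mu)$. We may assume $K\ge1$. If $nJ\le K$, the rescaled function
$$x\mapsto\frac{LR^2}{9JL_0}\,f\big(3\sqrt J\,x/R\big)$$
belongs to $\mathcal F$. Rescaling preserves comparisons of values, so the preceding argument applies to it. For some realization, the expected error is therefore at least
$$c\,\frac{LR^2}{nJ}\exp\left(-C\left(\frac Nn+\frac sJ\right)\right).\tag{13}$$

Choose
$$J=\Big\lfloor\min\big\{d/2,\ s+1,\ \max\{1,\sqrt{Ks/N}\}\big\}\Big\rfloor,\qquad n=\lfloor\min\{N,K/J\}\rfloor,$$
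omitting the entries containing $K$ if $\mu=0$. Since $s\le N$, we have $1\le J\le K$ and $n\ge1$. Moreover, $nJ\le K$, $nJ\le N\min\{s+1,d\}$, and
$$\frac Nn\le2\max\Big\{1,\frac NK,\sqrt{\frac{Ns}K}\Big\},\qquad\frac sJ\le2\max\Big\{1,\frac{2s}d,\sqrt{\frac{Ns}K}\Big\}.$$
Assertion 1) now follows from (13).

For assertion 2), take $J=1$ and $n=\lfloor\min\{N,K\}\rfloor$. The first unsuccessful call of a level immediately follows a call that attains the best value so far. It is therefore an increase between consecutive calls. The same count gives (13) with $J=1$. ∎

**4.** Theorems 1 and 2 together give (1). We finish with some special cases.

a) *The rate $O(1/N^2)$.* Let $\mu=0$ and $d\ge2$. An error of order $LR^2/N^2$ can be guaranteed if and only if $s+1$ is at least of order $d\ln(1+N/d)$. This is a fixed fraction of all calls when $N\le d$, and it grows logarithmically in $N$ afterwards.

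b) *Linear convergence.* Let $d\ge2$ and let $\kappa=L/\mu$ be sufficiently large. For large $N$, the rate $e^{-cN/\sqrt\kappa}$ of the restarted method of [1] requires a fraction of unsuccessful calls of order $\min\{1,d/\sqrt\kappa\}$. Such a fraction also suffices. The same holds under the weaker growth condition assumed in [1], since Theorem 1 uses only that condition.

c) *Lipschitz functions.* The construction remains valid, apart from strong convexity, with $q=0$. Then $f$ is $2A$-Lipschitz. Take $n=N$ and $J=\lfloor\min\{d/2,s+1\}\rfloor$. For $G$-Lipschitz convex functions of $d\ge2$ variables we obtain the lower bound
$$cGR\,e^{-Cs/d}\big/\sqrt{\min\{s+1,d\}},$$
however large $N$ is.

d) *One variable.* The condition $d\ge2$ cannot be dropped. On the line, move downhill in steps of length $R/N$ until the derivative vanishes or changes sign. Only the last of these calls can be unsuccessful, and the best point is then within $R/N$ of a minimizer. A further $N$ gradient steps give an error at most $LR^2/(2N^3)$.
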